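# The Asymptotic Rate Region of Objective-Hiding with Correlated Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federator wants to aggregate the results that $n$ clients have computed for one of $T$ objectives, and no $z_q<n$ colluding clients may learn which one. The scheme of Egger, Urbanke and Bitar pays for every result of every client, although clients that solve the same task tend to agree.

We determine how much this correlation can save. The results $(Y_1,\dots,Y_n)$ are i.i.d. across objectives with an arbitrary known law on finite alphabets, $T\to\infty$, and a vanishing error is allowed. Suppose that the aggregation rule is also hidden and comes from a family that separates result tuples. Then the clients can send $R_1,\dots,R_n$ bits per objective if and only if
$$\sum_{i\in Q}R_i\ \ge\ H(Y_Q\mid Y_{Q^c})\qquad\text{for all }|Q|\le z_q .$$
These are the Slepian–Wolf constraints of the colluding sets alone. The converse covers all interactive protocols. The scheme needs no messages between clients and no algebraic structure in the data. It keeps the data private from curious clients and, given shared randomness, from a curious federator.

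For the plain sum, we obtain the exact region when $z_q=1$. For the sum and for one-shot learning, we find the optimal total rate up to a term exponentially small in $n$, when the clients are conditionally i.i.d. given an identifiable ground truth and at most a fixed fraction below one of them collude.

## I. Introduction

Egger, Urbanke and Bitar [1] introduced objective-hiding in federated learning. Clients train models for $T$ candidate objectives and label a public dataset with each model. The federator obtains the aggregated labels for one objective without revealing its choice. In their protocol, the clients first secret-share all labels, which creates linearly coded storage. The federator then applies private information retrieval (PIR). The sharing stage dominates the cost, since it is paid for all $T$ objectives.

PIR needs redundancy among the servers, and the sharing stage manufactures it. Yet the clients' results are already redundant: well-trained models mostly give the same labels. This redundancy is noisy and nonlinear, and it may only be visible to several clients jointly. Standard PIR schemes cannot use it. We therefore ask: *How much of the cost of hiding the objective can be saved through the correlation that the clients already have?*

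Our answer is that each colluding set has to send only what the other clients cannot predict. The results below concern honest-but-curious parties, i.i.d. objectives with a known finite law, $T\to\infty$, and vanishing error.

- We determine the rate region for every joint law and every $1\le z_q<n$, when the hidden objective includes a rule from a separating family (Theorem 1). In this setting, the cost is sublinear in $T$ exactly when the possible result tuples form a code that corrects $z_q$ erasures, whether linear or not. For $z_q=n-1$, the saving over downloading everything equals the clients' secret-key capacity.
- For $z_q=1$, we determine the region for the sum used in [1] under every law. We also determine it for arbitrary rules under every law of full support (Theorem 2).
- For conditionally i.i.d. clients and every $z_q$, we find the total rate for the sum up to a multiple of the uncertainty that the non-colluding clients have about the ground truth (Corollary 2).
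- For one-shot protocols and conditionally independent clients, we obtain a similar result for arbitrary finite learning tasks (Theorem 3). The rate is the information that the clients must reveal about their samples beyond the ground truth.

**Remark 1.** The scheme of [1] is error-free, works for all inputs, and is usable for small $T$. Ours assumes a distribution and approaches the optimal rates only for very large $T$. Like [1], we use randomness shared by the clients for privacy from the federator, but we use an amount linear in $T$. Objective-hiding and privacy from the clients are perfect in our scheme.

## II. Related Work

*a) PIR:* Chor et al. [2] introduced PIR and proved that a single server must send its entire database. Our converse applies this principle to a coalition and conditions on the other clients' data. Related reductions give lower bounds for secure computation [3]. PIR from coded or secret-shared storage relies on the linearity of the storage code [4]–[6]. The closest model to ours is that of Fanti and Ramchandran [7], in which replicas disagree on a small number of records. In [8], the servers hold exact replicas and the user holds noisy side information. We are not aware of a previous rate characterization for arbitrarily correlated servers.

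*b) PIR with Preprocessing:* Beimel, Ishai and Malkin [9] showed that preprocessing lets servers answer after reading few bits. Henzinger and Ragavan achieved this with quasilinear storage by probing Hamming balls [10], and later with one extra bit of storage [11]. Corrigan-Gibbs and Kogan [12] combine parities from one server with a punctured set sent to another. We borrow the use of Hamming balls and of punctured parity checks. We need the reads to touch only unencoded entries, and any collection of all but one of the read sets to be private. Lemma 1 is a self-contained construction with these properties.

*c) Secure Aggregation:* Sun et al. [13] hide the coefficients of a linear combination of the users' inputs. The costs of key distribution and of interactive secure summation are determined in [14], [15], where no objective is hidden.

*d) Distributed Source Coding:* We use Slepian–Wolf coding [16], [17]. For $z_q=n-1$, our region coincides with the omniscience region of Csiszár and Narayan [18]. The classes in Theorem 2 are those of function computation with side information [19]. Our learning model is the CEO problem [20]. Its converse adapts the conditioning used in [21] and the direct-sum argument of [22].

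## III. Preliminaries and System Model

**Notation.** Let $[n]=\{1,\dots,n\}$. For $Q\subseteq[n]$, we write $Q^c=[n]\setminus Q$ and $Y_Q=(Y_i)_{i\in Q}$, and we abbreviate $Y_{\{i\}^c}$ to $Y_{-i}$. Logarithms are binary, and $h_{\mathrm b}$ is the binary entropy function. All random variables are finite.

**Results and Objectives.** Client $i$ holds a result $Y_i^{(t)}\in\mathcal Y_i$ for each $t\in[T]$, for example its vector of labels. The tuples $Y^{(t)}=(Y_1^{(t)},\dots,Y_n^{(t)})$ are i.i.d. copies of $Y\sim\mu$. Bold letters collect all $T$ copies, as in $\mathbf Y_i$ and $\mathbf Y$.

Let $\Phi$ be a public finite family of *rules* $\varphi:\prod_i\mathcal Y_i\to\mathcal O$. The federator's objective is a pair $(j,\varphi)$, and it wants $O=\varphi(Y^{(j)})$. In [1], the only rule is the sum. We call $\Phi$ *separating* if the values $(\varphi(Y))_{\varphi\in\Phi}$ determine $Y$. Sums over a hidden subset of the clients are an example. So is the single rule $\varphi(y)=y$, which gives ordinary PIR from correlated servers.

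Periodic task assignments also fit the model. One treats a period as a single index, gives unassigned clients a constant result, and makes the position within the period part of the rule.

**Protocols.** The parties exchange fixed-length messages over private pairwise links, following a fixed finite schedule. Every party has private randomness. The clients may also share randomness $K$ that is unknown to the federator. These sources of randomness are independent of each other and of $\mathbf Y$. The view $\mathsf V_Q$ of a set of clients consists of their results, their randomness including $K$, and the messages they receive. The federator has view $\mathsf V_0$ and outputs $\hat O$.

**Privacy Guarantees.** Fix $1\le z_s,z_q\le n-1$. We adapt the three requirements of [1].

**Definition 1 (Data Privacy from Clients).** For every objective and all $|Q|\le z_s$, we have $I(\mathbf Y;\mathsf V_Q\mid\mathbf Y_Q)=0$.

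**Definition 2 (Objective-Hiding).** For all $|Q|\le z_q$, the law of $(\mathbf Y,\mathsf V_Q)$ does not depend on $(j,\varphi)$.

As usual in PIR, the objective is thus hidden for every realization of the data. If $z_s\ge z_q$, then by Definition 1 it is equivalent to require this only of the law of $\mathsf V_Q$.

**Definition 3 (Data Privacy from Federator).** For every objective, $I(\mathbf Y;\mathsf V_0\mid O)\le\varepsilon$.

A vector $(R_1,\dots,R_n)$ is *achievable* if the following holds for every $\varepsilon>0$ and all sufficiently large $T$. Some protocol satisfies Definitions 1–3, has $\Pr[\hat O\ne O]\le\varepsilon$ for every objective, and lets each client $i$ send at most $T(R_i+\varepsilon)$ bits in total. We write $R_\Sigma$ for the infimum of $\sum_iR_i$ over achievable vectors. The federator's messages are not charged. Charging them would not change our results, since our federator sends at most $\varepsilon T$ bits.

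## IV. Problem Illustration Through the Lens of Noisy Labels

**Example 1.** Each objective has a uniformly distributed true label $\theta\in\{0,1\}$. Each of $n=10$ clients predicts it incorrectly with probability $0.01$, independently of the others. The federator wants the vote count for objective $j$.

**Approach 1 (Download Everything).** With Slepian–Wolf coding, the federator downloads all results at a cost of $H(Y)\approx1.808$ bits per objective. About one bit describes the true label, and $0.808$ bits describe the clients' mistakes.

**Approach 2 (Punctured Parities).** Group the objectives into $N$ long blocks, and let block $a$ contain $j$. Client $i$ sends a hash of each block at rate about $H(Y_i\mid Y_{-i})\approx0.0808$. These hashes alone are too short to decode. However, a block of client 1 can be decoded if the other clients send that block in full.

Following [12], client 1 receives a random partition of the blocks into $\sqrt N$ equal groups and returns the XOR of each group. The other clients send, in full, all blocks of the group of $a$ except $a$ itself. The federator decodes client 1's data on those blocks and subtracts it from the XOR, which leaves block $a$. This is repeated for each client. The parities and the full blocks have negligible rate, so the total is about $0.808$.

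Approach 2 does not hide the objective perfectly, since the requested set never contains $a$. It also fails completely under collusion, since the partition and the requested set together reveal $a$. The general scheme removes both problems.

## V. General Scheme

We replace the partition by a fixed public set of parity checks. A punctured check is then covered by several small sets, which reveal nothing unless all of them are seen.

**Lemma 1 (Private Covers).** For every $r\ge2$ and $\delta>0$, there are an integer $N$ and a binary matrix $\mathbf H$ with $N$ columns and at most $\delta N$ rows with the following property. For every $a\in[N]$, there are random sets $S_1,\dots,S_r\subseteq[N]$ such that:

1. $|S_l|\le\delta N$ for all $l$;
2. the joint law of any $r-1$ of the sets does not depend on $a$;
3. with probability at least $1-\delta$, some set $P$ with $a\in P\subseteq\{a\}\cup S_1\cup\dots\cup S_r$ has its indicator vector in the row space of $\mathbf H$ over $\mathbb F_2$.

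The proof is in Appendix A.

We describe the scheme for local functions $V_i=g_i(Y_i)$ such that every rule is a function of $V=(V_1,\dots,V_n)$. The choice $V_i=Y_i$ is always possible. Assume that
$$\sum_{i\in B}R_i\ \ge\ H(V_B\mid V_{Q\setminus B},Y_{Q^c})\qquad\text{for all }B\subseteq Q,\ |Q|=z_q. \tag{1}$$

*a) Setup:* Let $Q_1,\dots,Q_r$ be all sets of $z_q$ clients, so that $r\ge2$. Fix $\delta\in(0,1/4)$, and take $N$ and $\mathbf H$ from Lemma 1. Represent each value of $Y_i$ and of $V_i$ by $b$ bits.

We use the Slepian–Wolf theorem in its random-binning form [16], [17]. Under (1), suppose that blocks of $\ell$ copies of $V_i$ are binned independently and uniformly into $\lceil\ell(R_i+\delta)\rceil$ bits. Then a block of $V_{Q_l}$ can be decoded from its bin indices and the corresponding block of $Y_{Q_l^c}$, with expected error tending to zero as $\ell\to\infty$. The sum of these $r$ expected errors also tends to zero. We can therefore fix $\ell\ge n/\delta$ and one encoder per client such that each of the $r$ decoders errs with probability at most $\delta/(rN)$.

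Divide $[T]$ into $M=\lceil T/(N\ell)\rceil$ *chunks*, each consisting of $N$ blocks of length $\ell$. The federator fills the last chunk with dummy tuples, which it draws from $\mu$ and announces.

*b) Query Stage:* Let $j$ lie in block $a$ of chunk $c^\star$. The federator draws $S_1,\dots,S_r$ for position $a$. It sends $S_l$ to the clients outside $Q_l$.

*c) Answer Stage:* Within a chunk, let $v_i(p)\in\mathbb F_2^{\ell b}$ denote the values of $V_i$ on block $p$. For every chunk, client $i$ sends a *summary*, padded to a fixed length, that contains:

- the bin index of $v_i(p)$ for every $p\in[N]$;
- the parity $\sum_p\mathbf H_{u,p}\,v_i(p)$ for every row $u$;
- its results $Y_i$ on all blocks in the sets $S_l$ that it has received.

*d) Reconstruction Stage:* The federator uses chunk $c^\star$. For each $p\in S_l$, it has the results of $Q_l^c$ and the bin indices of $Q_l$ on block $p$. It therefore obtains $v_i(p)$ for every client $i$. With $P$ as in Lemma 1, the parities determine $\sum_{p\in P}v_i(p)$. All terms with $p\ne a$ are known, so the federator obtains $v_i(a)$ for every $i$ and evaluates $\varphi$. If a step fails, it outputs a fixed element of $\mathcal O$.

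*e) Properties of the Scheme:*

**Proposition 1.** Under (1), the scheme satisfies Definitions 1 and 2 and errs with probability at most $2\delta$. Client $i$ sends at most $(T+N\ell)\big(R_i+2\delta+(r+1)b\delta\big)$ bits.

*Proof.* The messages received by the clients are independent of $\mathbf Y$, which gives Definition 1. A coalition of at most $z_q$ clients is contained in some $Q_l$ and does not receive $S_l$. Definition 2 follows from Lemma 1.

The set $P$ fails to exist with probability at most $\delta$. There are $rN$ pairs of a decoder and a block in chunk $c^\star$, so some decoding fails with probability at most $\delta$. Finally, the three parts of a summary have at most $N(\ell(R_i+\delta)+1)$, $\delta N\ell b$ and $r\delta N\ell b$ bits. ∎

## VI. Extension to Privacy from the Federator

The summaries reveal more than $O$. However, the reconstruction reads only one chunk, whose size does not depend on $T$. We can therefore encrypt all summaries and carry out the reconstruction under the encryption.

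We use a standard form of symmetric PIR [2], [23]. Let $\mathcal L$ be a public $\mathbb F_2$-vector space of functions that map some shared keys to bit strings. To evaluate $G\in\mathcal L$, the federator draws $G_1,\dots,G_n\in\mathcal L$ uniformly subject to $\sum_iG_i=G$ and sends $G_i$ to client $i$. The client evaluates $G_i$ on the keys and adds a mask. The masks are fresh shared randomness, uniform subject to summing to zero. Any $n-1$ queries are then uniform and independent of $G$. The replies are uniform subject to summing to the value of $G$.

Let $A_c\in\mathbb F_2^\lambda$ be the concatenation of all clients' summaries for chunk $c$. Let $\mathrm{dec}$ be the federator's reconstruction map, with outputs written as bit strings. The clients share independent uniform keys $K_0,\dots,K_M\in\mathbb F_2^\lambda$, and the answer stage changes as follows.

1. Each client sends its part of $A_c+K_c$ for every $c\in[M]$.
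2. The federator evaluates $K_{c^\star}+K_0$, using the space of binary linear combinations of the keys. It now knows $E=A_{c^\star}+K_0$.
3. The federator evaluates $K_0\mapsto\mathrm{dec}(E+K_0)$, using the space of all functions of $K_0$ with this output length. It obtains $\hat O=\mathrm{dec}(A_{c^\star})$.

**Proposition 2 (Symmetric Privacy).** Every rate vector that satisfies (1) is achievable, for every $z_s\le n-1$.

*Proof.* The output is unchanged. The new queries seen by at most $n-1$ clients are uniform and independent of the data, the shared randomness and the earlier queries. Hence Definitions 1 and 2 still hold.

Let $\Xi_0$ be the federator's randomness. Given $(\mathbf Y,\Xi_0)$, the strings $A_c+K_c$ and $K_{c^\star}+K_0$ are independent and uniform. The two sets of replies are uniform subject to their sums. Thus $\mathbf Y-(\Xi_0,\hat O)-\mathsf V_0$ is a Markov chain. Since $\Xi_0$ is independent of $\mathbf Y$, Fano's inequality gives
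$$I(\mathbf Y;\mathsf V_0\mid O)\le I(\mathbf Y;\Xi_0,\hat O\mid O)\le H(\hat O\mid O)\le h_{\mathrm b}(2\delta)+2\delta\log|\mathcal O| .$$

The lengths of the new replies do not depend on $T$. The federator sends $nM+O(1)\le\delta T+O(1)$ bits. It remains to choose $\delta$ small and then $T$ large. ∎

## VII. Optimal Rates

The following two theorems are proved in Appendix B.

**Theorem 1 (Rate Region).** Let $\Phi$ be separating. For every $\mu$ and all $1\le z_s,z_q\le n-1$, a rate vector is achievable if and only if
$$\sum_{i\in Q}R_i\ \ge\ H(Y_Q\mid Y_{Q^c})\qquad\text{for all }|Q|\le z_q. \tag{2}$$
These inequalities remain necessary without Definitions 1 and 3. They are sufficient for every $\Phi$, separating or not.

Data privacy therefore costs no rate here once shared randomness is available.

**Corollary 1.** Let $\Phi$ be separating.

1. $R_\Sigma=0$ if and only if any two tuples in the support of $\mu$ differ in more than $z_q$ positions.
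2. For $z_q=n-1$, we have $R_\Sigma=H(Y)-C_{\mathrm{SK}}$, where $C_{\mathrm{SK}}$ is the secret-key capacity of the $n$ clients.
3. If $\mu$ is invariant under permutations of the clients, then $R_\Sigma=\frac n{z_q}H(Y_Q\mid Y_{Q^c})$ for any $Q$ of size $z_q$.

*Proof.* The condition in 1) says that every right-hand side of (2) vanishes.

For 2), Csiszár and Narayan [18] proved that $C_{\mathrm{SK}}$ equals $H(Y)$ minus the least sum rate satisfying the inequality in (2) for all proper subsets $Q$.

For 3), averaging over permutations lets us take all $R_i$ equal. By submodularity of entropy, $f(s)=H(Y)-H(Y_{[n-s]})$ is convex with $f(0)=0$. Hence $f(s)/s$ is nondecreasing, and the sets of size $z_q$ give the strongest constraint. ∎

Next we drop the separation assumption.

**Theorem 2 (General Rules).** Let $z_q=1$.

1. If the only rule is the sum in an abelian group, then for every $\mu$ the achievable region is given by $R_i\ge H(Y_i\mid Y_{-i})$ for all $i$.
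2. Let $\Phi$ be arbitrary and let $\mu$ have full support. Let $g_i(y_i)$ be the table $(\varphi(y_i,y_{-i}))_{\varphi,\,y_{-i}}$. The achievable region is given by $R_i\ge H(g_i(Y_i)\mid Y_{-i})$ for all $i$.

In both cases, the inequalities remain necessary for every $z_q\ge1$.

For noisy labels, these bounds nearly determine the cost of the sum under collusion as well. Given a ground truth $\theta$ jointly distributed with $Y$, define
$$\eta=\max_{|Q|=z_q}H(\theta\mid Y_{Q^c}).$$

**Corollary 2 (Noisy Labels).** Let $Y_1,\dots,Y_n$ be i.i.d. given $\theta$, and let the rule be the sum. Then
$$nH(Y_1\mid\theta)\ \le\ R_\Sigma\ \le\ nH(Y_1\mid\theta)+\frac n{z_q}\,\eta .$$

*Proof.* Theorem 2 gives $R_i\ge H(Y_i\mid Y_{-i},\theta)=H(Y_1\mid\theta)$. The equal rates from Corollary 1 satisfy (2), so they are achievable for the sum. Finally, $H(Y_Q\mid Y_{Q^c})\le z_qH(Y_1\mid\theta)+\eta$ for $|Q|=z_q$. ∎

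Suppose that $\theta\in\Theta$ is *identifiable*, meaning that the laws of $Y_1$ given the different values of $\theta$ are distinct. Let $\kappa<1$ be their largest pairwise Bhattacharyya coefficient. Maximum-likelihood estimation from $n-z_q$ clients errs with probability at most $|\Theta|\kappa^{n-z_q}$. By Fano's inequality, $\eta$ is exponentially small in $n-z_q$.

## VIII. Extension to Arbitrary Learning Tasks

Ultimately the federator wants a good model, and any way of computing it will do. Let $(\theta^{(t)},Y^{(t)})$ be i.i.d. over $t$, with $Y_1,\dots,Y_n$ independent given $\theta$. Now $Y_i^{(t)}$ may be client $i$'s entire dataset for task $t$.

The objective is an index $j$. For a loss $d:\Theta\times\mathcal O\to[0,1]$, we replace correctness by $\mathbb E\,d(\theta^{(j)},\hat O)\le D+\varepsilon$. In Definition 3, we replace $O$ by $\hat O$.

Call a protocol *one-shot* if it has the following form. The federator first sends one query to each client. Client $i$ computes a string $X_i$ from this query, its randomness and $\mathbf Y_i$, and then discards $\mathbf Y_i$. Arbitrary interaction may follow, in which the client sends at least as many bits as $X_i$ contains. Our scheme is one-shot. Let $R_\Sigma(D)$ be the infimum of the total rate over one-shot protocols.

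For a single task, with no hiding requirement, define
$$J(D)=\inf\sum_{i=1}^nI(Y_i;U_i\mid\theta,W).$$
The infimum is over all $W$ independent of $(\theta,Y)$, all channels $p(u\mid\theta,y,w)=\prod_ip(u_i\mid y_i,w)$, and all maps $\psi$ with $\mathbb E\,d(\theta,\psi(U,W))\le D$.

**Theorem 3 (One-Shot Learning).** If $D$ exceeds the least expected loss attainable from $Y$, then
$$J(D)\ \le\ R_\Sigma(D)\ \le\ J(D)+n\eta .$$

The proof is in Appendix C. Each client's information splits as
$$I(Y_i;U_i\mid W)=I(\theta;U_i\mid W)+I(Y_i;U_i\mid\theta,W).$$
Up to $n\eta$, only the second terms are paid for all $T$ objectives. They measure how much the local outputs depend on the clients' particular samples.

## IX. Comparison to Secret Sharing and Full Download

Table I lists the cost per objective in Example 1 as $T\to\infty$. Its first two rows use the formulas of [1] with every client assigned to every objective. Those schemes give the worst-case, zero-error guarantee noted in Remark 1, so the table also reflects the value of knowing the distribution.

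**Table I. Cost per objective in Example 1.**

| Method | Parameters | Cost |
|---|---|---|
| Scheme of [1] | $z_s=z_q=1$ | $20$ field symbols |
| Star-product variant in [1] | $z_s=z_q=1$ | $11.25$ field symbols |
| Slepian–Wolf download | no privacy from the federator | $1.808$ bits |
| This work | $z_s\le9$, $z_q\le5$ | $0.808$ bits |
| Lower bound for all protocols | $z_q\ge1$ | $0.808$ bits |

The last two rows follow from Corollary 2. Indeed, $10\,h_{\mathrm b}(0.01)=0.8079\ldots$, and a majority of five clients errs with probability below $10^{-5}$. For $z_q=5$, this gives $\eta<2\cdot10^{-4}$. Hiding one objective among $T$ thus costs less than transmitting the $T$ true labels.

## X. Conclusion

For i.i.d. objectives and separating rules, the asymptotic cost of objective-hiding is given by the Slepian–Wolf constraints of the colluding sets. Every form of statistical redundancy can be used in full, even when no single client can predict another client's results.

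We have not determined the exact region for a fixed non-separating rule under an arbitrary law when $z_q\ge2$. There, structured codes of Körner–Marton type [24] become relevant. It also remains open to approach our rates for moderate $T$, and to extend Theorem 3 to iterative training.

## Appendix

### A. Proof of Lemma 1

Choose a rational $\beta\in(0,1/4)$ with $r\,h_{\mathrm b}(2\beta)\le1/4$. Let $k$ be a large integer such that $w=(1/2-\beta)k$ is an integer. Put
$$m=(r-1)k,\qquad N=2^m,\qquad \gamma=e^{-2\beta^2k},$$
and identify $[N]$ with $\mathbb F_2^m$. The rows of $\mathbf H$ are the evaluation vectors of the multilinear monomials of degree at most $(r-1)w=(1/2-\beta)m$. By Hoeffding's inequality, there are at most $\gamma N$ rows.

*Construction.* For $e\in\{0,1\}$, let $\mathcal A_e$ be the set of affine functions $f:\mathbb F_2^m\to\mathbb F_2$ with $f(a)=e$. For $l<r$ and $u\in[w]$, draw $q_{l,u}\in\mathcal A_0$ independently and uniformly. Set $q_{r,u}=\sum_{l<r}q_{l,u}$.

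For each $l\in[r]$, draw independent fair bits $e_{l,1},\dots,e_{l,k}$ and form a list $f_{l,1},\dots,f_{l,k}$ as follows. If $v$ is the $u$-th index with $e_{l,v}=0$ and $u\le w$, set $f_{l,v}=q_{l,u}$. Otherwise, draw $f_{l,v}$ independently and uniformly from $\mathcal A_{e_{l,v}}$, and call it *fresh*. Define
$$S_l'=\{p:\ f_{l,v}(p)=1\text{ for at most }w\text{ indices }v\}.$$
Let $S_l=S_l'$ if $|S'_l|\le\delta N$, and let $S_l=\emptyset$ otherwise. This gives property 1.

*Privacy.* For any $r-1$ values of $l$, the functions $q_{l,u}$ are independent and uniform in $\mathcal A_0$. Given the bits, the entries of the corresponding lists are therefore independent, with $f_{l,v}$ uniform in $\mathcal A_{e_{l,v}}$. After averaging over the bits, they are independent uniform affine functions. This law does not depend on $a$. Since $S_l$ is a fixed function of list $l$, property 2 follows.

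*Covering.* Let $P$ be the common zero set of all $q_{l,u}$. It contains $a$. Its indicator is $\prod_{l<r}\prod_{u}(1+q_{l,u})$, which has degree at most $(r-1)w$ and hence lies in the row space of $\mathbf H$.

Each list is uniform, so Hoeffding's inequality gives $\mathbb E|S_l'|\le\gamma N$. Thus $S_l\ne S'_l$ has probability at most $\gamma/\delta$. Also, list $l$ has fewer than $w$ zero bits with probability at most $\gamma$.

Fix bits for which every list has at least $w$ zeros. Each list then has exactly $k-w$ fresh functions. Fix $p\ne a$. The values at $p$ of all fresh functions and of the $q_{l,u}$ with $l<r$ are independent fair bits. In particular, $\Pr[p\in P]=2^{-(r-1)w}$.

If $p\in P$ and $p\notin S'_l$, then more than $w$ fresh functions of list $l$ equal one at $p$. So fewer than $k-2w=2\beta k$ of them vanish there. This event has probability at most
$$2^{-(k-w)}\sum_{s\le2\beta k}\binom ks\ \le\ 2^{-(k-w)+k\,h_{\mathrm b}(2\beta)} .$$
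These events are independent over $l$ and independent of the event $p\in P$. Since $m-(r-1)w=(r-1)(k-w)$, a union bound over $p$ gives
$$\Pr\Big[P\setminus\{a\}\not\subseteq\bigcup_lS_l'\Big]\ \le\ 2^{(r-1)(k-w)}\,2^{-r(k-w)+rk\,h_{\mathrm b}(2\beta)}\ \le\ 2^{-k/4}.$$

Property 3 therefore fails with probability at most $r\gamma/\delta+r\gamma+2^{-k/4}$. For large $k$, both this quantity and $\gamma$ are at most $\delta$. ∎

### B. Proof of Theorems 1 and 2

*Achievability.* For $V=Y$, the right-hand side of (1) is $H(Y_B\mid Y_{B^c})$, so (1) coincides with (2). Proposition 2 then gives achievability in Theorem 1 and in the first part of Theorem 2.

For the second part, take $V_i=g_i(Y_i)$. Replacing $y_i$ by a value with the same table changes no rule. Doing so one coordinate at a time shows that every rule is a function of $V$. For $z_q=1$, condition (1) reads $R_i\ge H(V_i\mid Y_{-i})$.

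*Converse.* Consider an objective-hiding protocol with error at most $\varepsilon$, and fix $Q$ with $|Q|\le z_q$. Let $\Gamma$ consist of $K$ and all messages, in either direction, between $Q$ and the other parties, including the federator. It is a function of $\mathsf V_Q$. By Definition 2, the law of $(\mathbf Y,\Gamma)$ is the same for all objectives.

**Lemma 2.** Under this law:

1. $I(\mathbf Y_Q;\Gamma\mid\mathbf Y_{Q^c})\le T\sum_{i\in Q}(R_i+\varepsilon)$;
2. for every $(t,\varphi)$, some function $F_{t,\varphi}(\mathbf Y_{Q^c},\Gamma)$ equals $\varphi(Y^{(t)})$ with probability at least $1-\varepsilon$.

*Proof.* Run the protocol with objective $(t,\varphi)$, and let $\Xi$ be the private randomness of all parties outside $Q$. Since $(\Xi,K)$ is independent of $\mathbf Y$,
$$I(\mathbf Y_Q;\Gamma\mid\mathbf Y_{Q^c})\le I(\mathbf Y_Q;\Gamma,\Xi\mid\mathbf Y_{Q^c})\le H(\Gamma\mid\mathbf Y_{Q^c},\Xi,K).$$
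Given $(\mathbf Y_{Q^c},\Xi,K)$, the messages leaving $Q$ determine $\Gamma$. This proves 1).

For a fixed $K$, a given crossing transcript occurs exactly when each side's messages are consistent with that side's own data and randomness. Summing over the private randomness of $Q$ gives a factorization
$$\Pr[\mathbf Y=\mathbf y,\ \Xi=\xi,\ \Gamma=\tau]=\Pr[\mathbf Y=\mathbf y]\;\alpha(\mathbf y_Q,\tau)\;\alpha'(\mathbf y_{Q^c},\xi,\tau).$$
Hence $\Xi$ is independent of $\mathbf Y_Q$ given $(\mathbf Y_{Q^c},\Gamma)$.

The output $\hat O$ is a function of $(\mathbf Y_{Q^c},\Gamma,\Xi)$. It is therefore a randomized estimate of $\varphi(Y^{(t)})$ from $(\mathbf Y_{Q^c},\Gamma)$, and the maximum a posteriori estimate $F_{t,\varphi}$ is at least as accurate. The error probability of $F_{t,\varphi}$ depends only on the law of $(\mathbf Y,\Gamma)$, which is common to all objectives. ∎

Let $C^{(t)}$ be a fixed function of $Y_Q^{(t)}$, with values in $\mathcal C$. Suppose that each $C^{(t)}$ can be estimated from $(\mathbf Y_{Q^c},\Gamma)$ with error at most $\varepsilon'\le1/2$. Lemma 2, independence over $t$ and Fano's inequality give
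$$\sum_{i\in Q}(R_i+\varepsilon)\ \ge\ \frac1T\,I(\mathbf C;\Gamma\mid\mathbf Y_{Q^c})\ \ge\ H(C\mid Y_{Q^c})-h_{\mathrm b}(\varepsilon')-\varepsilon'\log|\mathcal C|. \tag{3}$$
We apply (3) three times and let $\varepsilon\to0$.

For Theorem 1, the values of all rules determine $Y^{(t)}$. We take $C=Y_Q$ and $\varepsilon'=|\Phi|\varepsilon$. Neither data privacy requirement has been used.

For the sum, take $Q=\{i\}$. Subtracting the other clients' results from the sum gives $C=Y_i$, with $\varepsilon'=\varepsilon$.

For the second part of Theorem 2, again take $Q=\{i\}$. Let $e_\varphi(x,y')$ be the error probability of $F_{t,\varphi}$ given $Y_i^{(t)}=x$ and $Y_{-i}^{(t)}=y'$. With $\mu_{\min}=\min_y\mu(y)>0$, we have
$$\sum_{x,y'}e_\varphi(x,y')\le\varepsilon/\mu_{\min}.$$
By Definition 1, the law of $\Gamma$ given $\mathbf Y$ depends only on $\mathbf Y_i$. Hence the conditional law of $\big(\Gamma,(Y_{-i}^{(s)})_{s\ne t}\big)$ given $Y^{(t)}=(x,y')$ does not depend on $y'$.

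Now evaluate $F_{t,\varphi}$ with a fixed $y'$ substituted for $Y^{(t)}_{-i}$. The result differs from $\varphi(Y_i^{(t)},y')$ with probability $\sum_x\Pr[Y_i=x]\,e_\varphi(x,y')$. A union bound over $y'$ and $\varphi$ shows that the whole table $C=g_i(Y_i)$ is recovered with error at most $\varepsilon'=|\Phi|\varepsilon/\mu_{\min}$. ∎

### C. Proof of Theorem 3

*Lower bound.* Run a one-shot protocol with objective $j$. Let $\Xi$ be the randomness of all parties, including $K$. Let $\Xi_i$ consist of $K$, client $i$'s private randomness and its first query. Set
$$W=\big(\Xi,(\theta^{(t)})_{t\ne j}\big),\qquad U_i=X_i .$$
Then $W$ is independent of $(\theta^{(j)},Y^{(j)})$. Given $W$, the data of different clients on the other tasks are independent of each other and of $(\theta^{(j)},Y^{(j)})$. So the $U_i$ arise from $Y^{(j)}$ through a product of channels. Moreover, $\hat O$ is a function of $(U,W)$. Therefore
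$$J(D+\varepsilon)\le\sum_iI(Y_i^{(j)};X_i\mid\boldsymbol\theta,\Xi)=\sum_iI(Y_i^{(j)};X_i\mid\boldsymbol\theta,\Xi_i).$$
The equality holds because $\Xi$ is independent of $(\boldsymbol\theta,\mathbf Y)$ and affects $X_i$ only through $\Xi_i$.

By Definition 2, the law of $\Xi_i$ does not depend on the objective. Each term on the right can thus be evaluated under one fixed objective. The variables $Y_i^{(1)},\dots,Y_i^{(T)}$ are independent given $(\boldsymbol\theta,\Xi_i)$. Summing over $j$ yields
$$T\,J(D+\varepsilon)\le\sum_iI(\mathbf Y_i;X_i\mid\boldsymbol\theta,\Xi_i)\le T\sum_i(R_i+\varepsilon).$$
Time-sharing through $W$ shows that $J$ is convex. It is finite from the least attainable loss onward, and hence continuous at $D$. Letting $\varepsilon\to0$ proves the bound.

*Upper bound.* Fix an admissible $(W,U,\psi)$, and group the tasks into bundles of $L$. A superscript $L$ denotes the $L$ i.i.d. copies in a bundle.

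The strong functional representation lemma [25, Theorem 1] states that, for finite $(X,U)$, there is a finite $Z$ independent of $X$ such that $U$ is a function of $(X,Z)$ and
$$H(U\mid Z)\le I(X;U)+\log(I(X;U)+1)+4 .$$
Apply it to $(Y_i^L,U_i^L)$ for each value of $W^L$, and collect independent copies of the resulting variables in $Z_i$. Take the $Z_i$ independent of each other and of $(\theta^L,Y^L,W^L)$. Then $U_i^L$ is a function of $(Y_i^L,W^L,Z_i)$, the prescribed joint law is preserved, and
$$H(U_i^L\mid W^L,Z_i)\le L\,I(Y_i;U_i\mid W)+O(\log L).$$
We also have
$$I(\theta^L;U_i^L\mid W^L,Z_i)=I(\theta^L;U_i^L,Z_i\mid W^L)\ge L\,I(\theta;U_i\mid W).$$
Subtract the second bound from the first, and put $Z=(W^L,Z_1,\dots,Z_n)$. For all $|Q|=z_q$, this gives
$$H(U_i^L\mid Y^L_{Q^c},Z)\le H(U_i^L\mid\theta^L,Z)+L\eta\le L\big(I(Y_i;U_i\mid\theta,W)+\eta\big)+O(\log L). \tag{4}$$

The clients draw one copy of $Z$ per bundle from their shared randomness. We apply Proposition 2 with bundles as indices, with results $\tilde Y_i=(Y_i^L,Z)$, and with $V_i=(U_i^L,Z)$. The $L$ rules apply $\psi$ at one position of the bundle. Since $Q^c$ is nonempty, $\tilde Y_{Q^c}$ contains $Z$. By subadditivity of entropy, the right-hand sides of (4) are therefore rates per bundle that satisfy (1).

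The resulting protocol is one-shot and satisfies Definitions 1 and 2. Let $O$ be the value of $\psi$ for task $j$. For any $\varepsilon'>0$ and large $T$, we have $\Pr[\hat O\ne O]\le\varepsilon'$, so the expected loss is at most $D+\varepsilon'$. Since $\hat O$ is a function of $\mathsf V_0$,
$$I(\mathbf Y;\mathsf V_0\mid\hat O)\le H(O\mid\hat O)+I(\tilde{\mathbf Y};\mathsf V_0\mid O),$$
which tends to zero with $\varepsilon'$. Finally, divide (4) by $L$, sum over $i$, let $L\to\infty$, and take the infimum over $(W,U,\psi)$. ∎
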